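# Dominant-Strategy Queues Without Money, by Holding Finished Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosof and Mitzenmacher asked how a queue can obtain honest job size estimates from uncertain users without charging money. Their policies are tuned to the joint distribution of sizes and estimates, make honesty an equilibrium for users who cannot see the queue, and come with no approximation guarantee. We remove these three limitations by allowing the scheduler to hold a finished job before returning it.

Under our policy, QuantileTrust, a user who minimizes her expected response time has a dominant strategy: declare the median of her belief. This holds for arbitrary beliefs, any finite arrival sequence, and any number of servers. In the M/G/1 queue with correct beliefs, knowing only the load $\rho$, QuantileTrust is within a factor $O(\min\{1/p,\ \log\frac{e}{1-\rho}\})$ of the clairvoyant optimum. Here $p$ measures how well users foresee large jobs. The bound extends to $m$ servers with an additive term. In the worst case, no policy improves on this factor by more than a constant, even if it knows all distributions and requires only a Bayesian equilibrium.

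For a known distribution over finitely many sizes and estimates, we give a second dominant-strategy policy that matches the best Bayesian policy up to an additive term independent of the load. Finally, for a natural class of deterministic single-server policies, we show that dominant strategies without holding make the estimates of users with full-support beliefs useless.

## 1 Introduction

A scheduler that knows job sizes can greatly reduce mean response time. The people best placed to estimate those sizes are the users, who gain by understating them. Punishing every overrun does not solve the problem, since honest users also make mistakes and will pad their estimates to protect themselves.

Grosof and Mitzenmacher [1] formalized this tension in an M/G/1 queue with finitely many sizes. They proposed two policies that punish an overrun with some probability, and showed how to find the probabilities that make honesty an equilibrium. These depend on the arrival rate and on the joint distribution of sizes and estimates, and for noisy estimates there may be none. They left open continuous sizes, multiple servers, and how informative estimates must be to help. They also set aside the version of the problem in which users can see the queue or anticipate arrivals.

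We address that stronger version, with continuous sizes and multiple servers. We make one change to the scheduler's powers: it may *hold* a finished job, for instance by withholding its output. A held job uses no server.

Our main policy, QuantileTrust, runs a randomized multilevel feedback queue in which a job starts at the level of its declared estimate. Each level has a *clock*, which rings only after the job is certain to have passed that level. A job that stays within its declared level is returned when that level's clock rings. A job that overruns waits for a later clock, and its overtime is doubled.

The clocks depend on the actual congestion but not on the job's own declaration. At every level, the user therefore weighs one certain unit of delay against two units paid only if she overruns. Congestion changes the size of the unit but not her decision, so she declares her median. The technical work is to build clocks that the scheduler can read online without knowing sizes, and to show that the resulting delays are affordable.

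Section 4 states our results. Theorem 1 establishes dominant strategies. Theorem 2 compares QuantileTrust with Shortest Remaining Processing Time (SRPT) under Poisson arrivals and correct beliefs. Theorem 3 gives a matching worst-case lower bound for all Bayesian policies. Theorem 4 shows that, on each instance of the finite model of [1], dominant strategies cost nothing to first order in heavy traffic. Theorem 5 explains why we hold jobs.

## 2 Related Work

### 2.1 Incentives in scheduling

The closest work is [1]. Feige and Tennenholtz [2] study dominant strategies without money for uncertain jobs that are all present at the start and share a deadline. Their mechanisms leave the machine idle, and they show that two-player mechanisms that never idle are trivial. Theorem 5 is an analogue for response time. Lin et al. [3] give non-monetary scheduling mechanisms for long-lived agents using virtual transfers, which our one-time users cannot accumulate.

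Deliberately delaying finished work is due to Afèche [4], who combines it with prices. It is a form of money burning [5]. Bayesian and dominant-strategy implementation are known to be equivalent in certain settings with money [6, 7]. Theorem 4 is an asymptotic counterpart for queues without money.

### 2.2 Queueing with estimates

Scully, Grosof and Mitzenmacher [8] approximate SRPT when non-strategic estimates have bounded multiplicative error. Our condition on estimates is incomparable to theirs: it permits unbounded errors, but is not implied by bounded ones. Liu et al. [9] study how little non-strategic advice suffices in heavy traffic.

Our random level boundaries come from the blind Randomized Multilevel Feedback algorithm [10, 11]. Bansal, Kamphorst and Zwart [12] show that it is within $O(\log\frac1{1-\rho})$ of SRPT in heavy traffic, under a moment condition. The logarithmic part of Theorem 2 gives such a guarantee with strategic declarations.

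### 2.3 Background: scoring rules and relevant work

It is classical that a piecewise linear loss elicits a quantile, and still does so after any increasing transformation of its arguments [13, 14]. Theorem 1 applies this fact with the queue supplying the transformation. Our clocks use the relevant-work viewpoint of SOAP [15] and the multiserver work comparison of [16].

## 3 Definitions and Notation

There are $m\ge1$ servers, each of speed $1/m$. A job uses at most one server at a time and can be preempted without loss of work. Its *age* is the service it has received, and it *finishes* when its age reaches its size. Its *response time* $T$ runs from its arrival until it is *released*, which cannot be before it finishes. Arrival times are distinct.

Each job has its own user, who minimizes expected response time. She has a *belief*, a distribution for her job's size on $(0,\infty)$, and sends one message on arrival. The scheduler sees arrivals, messages and finishes as they occur. Our policies also draw an independent hidden *seed* for each job.

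In the *stochastic model*, the system starts empty and arrivals are Poisson with rate $\lambda$. Beliefs are i.i.d. and *correct*: each size $S$ is drawn independently from its user's belief. The load is $\rho=\lambda E[S]<1$, and $E[T]$ is the steady-state mean response time. We write
$$\varepsilon=1-\rho,\qquad L^*=\ln\frac e\varepsilon,\qquad \Lambda=\frac1\lambda\ln\frac1\varepsilon .$$
Our benchmark $E[T^{\mathrm{SRPT}}]$ is for one server of speed 1 that knows all sizes. It is a lower bound for every policy and every $m$.

Fix a *tagged* job. Its *environment* consists of its arrival time and the arrival times, sizes, messages and seeds of all other jobs. We allow every finite environment, and almost every sample path of the stochastic model.

**Definition 1.** A message is *dominant* for a belief if, in every environment, it minimizes the tagged job's expected response time when its size is drawn from that belief.

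A dominant message remains optimal for a user who sees the whole queue and all future arrivals. The notion used in [1] is weaker.

**Definition 2.** A *Bayesian equilibrium* of a policy in the stochastic model assigns a possibly random message to each belief. We require that the system have a steady state, and that no user arriving to the steady state can lower her expected response time by changing her message.

Fix $\tau\in(0,1)$ and let $\theta=1/(1-\tau)$. A number $q$ is a *$\tau$-quantile* of a belief if $P(S>q)\le1/\theta\le P(S\ge q)$. The median has $\theta=2$. In the stochastic model, $R$ denotes a $\tau$-quantile of the user's belief, selected by a fixed rule.

**Definition 3.** The *foresight* of an instance of the stochastic model is
$$p=\inf_x\ P\big(R>x\text{ or }S>2x \,\big|\, \max(R,S)>x\big),$$
where $x>0$ ranges over values for which the condition has positive probability.

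The jobs that lower foresight are those with $R\le x<S\le2x$. They cross a threshold unannounced and then finish soon afterwards.

**QuantileTrust** has parameters $\tau$ and $L\ge1$. A message is a declared estimate $k>0$.

1. A job's seed is $Z=\max\{1,2-\beta\}$, where $\beta$ is exponential with rate $L$. For this job, the *level* of a number $x>0$ is $c(x)=\min\{\ell\in\mathbb Z: x\le2^\ell Z\}$.
2. At age $a$, the job's *rank* is the least $\ell\ge c(k)$ with $a<2^\ell Z$. The servers run the $m$ unfinished jobs of least rank, or all of them if there are fewer. Ties go to the earlier arrival.
3. A job of size $s$ is released so that its response time is
$$T(k,s)=G(c(k))+\theta\,\big(G(c(s))-G(c(k))\big)^+. \tag{1}$$

The clocks $G(\ell)$ are constructed in Section 5.1. They increase with $\ell$ and depend only on the job's environment.

### 3.1 Examples

*Some users are informed.* Suppose that with probability $q$, independently of the size, a user knows her size exactly. Then $P(R>x)\ge qP(S>x)$ and $P(R\le x<S)\le(1-q)P(S>x)$. Hence $p\ge q$.

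*Estimates are often wrong.* Suppose a user's internal estimate equals $S$ with probability $1-\eta$, and otherwise is an independent draw from the size distribution. If $\tau>\eta$, then $R$ is at least the internal estimate. So $P(R>x)\ge P(S>x)$, and $p\ge1/2$. Theorem 2 will thus give a single-server approximation ratio depending only on $\eta$, for every error rate $\eta<1$.

*Sizes are heavy-tailed.* If $P(S>2x)\ge\alpha P(S>x)$ for all $x$, then $p\ge\alpha/(1+\alpha)$, whatever the users know.

## 4 Results

Our first result makes no assumption on the beliefs or on the other users' behavior.

**Theorem 1 (Dominant Strategies).** *For all $m$, $\tau$ and $L$, QuantileTrust can be implemented online. Every $\tau$-quantile of a user's belief is dominant, even for each fixed value of her seed. Any other declaration is strictly worse in every environment, in expectation over her seed.*

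Next we bound performance when users follow these strategies. Constants are not optimized.

**Theorem 2 (Approximation).** *In the stochastic model, suppose each user declares $R$. Let $\Gamma=\min\{1/p,L\}$ if $L\ge L^*$, and $\Gamma=1/p$ otherwise. Then QuantileTrust satisfies*
$$E[T]\le64\,\theta^2\,\Gamma\,\big(E[T^{\mathrm{SRPT}}]+3m\Lambda\big).$$
*For one server, $E[T]\le448\,\theta^2\,\Gamma\,E[T^{\mathrm{SRPT}}]$.*

The $1/p$ guarantee needs no knowledge of the instance. The logarithmic guarantee needs only the load, which declarations cannot affect. Full knowledge and weaker incentives do not improve the worst case.

**Theorem 3 (Lower Bound).** *For every $\rho\in(0,1)$ and $q\in(0,1/2]$, there is an instance with load $\rho$ and foresight at least $q$ on which every Bayesian equilibrium of every policy has*
$$E[T]\ge\tfrac1{72}\min\{1/q,L^*\}\,E[T^{\mathrm{SRPT}}].$$
*The policy may know the instance, randomize, idle, and hold jobs.*

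For fixed $m$ and $\tau$, the best ratio achievable on all instances with load $\rho$ and foresight at least $p$ is therefore $\Theta(\min\{1/p,L^*\})$, under either incentive notion.

When the instance is finite and known, we can compare the two notions instance by instance. In the *finite model* of [1], the sizes are $z_1<\dots<z_n$, and $M_{ij}$ is the probability of size $z_i$ and internal estimate $j$. A user's belief is her normalized column of $M$. Set $z_0=0$. Let $\gamma(M)$ be the value of the following linear program in variables $y,h\ge0$, where $U_{ik}=\sum_{\ell\le i}y_{\ell k}+h_{ik}$:
$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_{i,j}M_{ij}U_{ij}\\
\text{subject to}\quad&\textstyle\sum_iM_{ij}U_{ij}\le\sum_iM_{ij}U_{ik}\quad\text{for all }j,k,\\
&\textstyle w(y):=\sum_{i,j}M_{ij}\sum_{\ell\le i}(z_i-z_{\ell-1})\,y_{\ell j}=1 .
\end{aligned}\tag{2}
$$
Setting every $y_{1k}=1/E[S]$ and all other variables to zero is feasible, and the objective is at least $w(y)/z_n$. So $1/z_n\le\gamma(M)\le1/E[S]$.

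**Theorem 4 (Heavy-Traffic Equivalence).** *In the finite model with $m$ servers, every Bayesian equilibrium of every policy has*
$$E[T]\ge\frac{\gamma(M)E[S^2]}{2(1-\rho)}.$$
*There is a policy, LotteryTrust, that holds jobs and depends on $M$ but not on $\lambda$, under which declaring one's internal estimate is dominant in expectation over one's own seed. Its mean response time exceeds this lower bound by at most $C+8mz_n$, where $C$ depends only on $M$ and the sizes.*

Merging the columns of $M$ into one describes a blind scheduler. So self-reported estimates improve the leading heavy-traffic term exactly when $\gamma(M)$ is smaller than its value for the merged matrix.

Finally, call a single-server policy *plain* if it has the following properties:

- It is deterministic, never idles while a job is unfinished, and releases jobs as they finish.
- It serves one job at a time, with finitely many switches in bounded time.
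- If two runs differ only in the tagged job's message, agree up to time $t$, and both serve other jobs just after $t$, then they serve the same job.

The policies of [1] are plain once their coins are fixed.

**Theorem 5 (Holding Is Needed).** *Let sizes range over $(0,\infty)$. Under a plain policy, suppose messages $k$ and $k'$ are each dominant for some belief that gives positive probability to every open interval. Then $k$ and $k'$ produce the same schedule in every finite environment, for every size of the tagged job.*

## 5 Formulas

### 5.1 Clocks

This subsection applies to both of our policies. Suppose each job has an integer rank, which is a nondecreasing function of its age determined by its message and seed. Jobs are served as in step 2 of QuantileTrust.

Let $B(\ell)$ be the total service a job receives at ranks at most $\ell$. It depends only on that job's size, message and seed. Suppose there are constants $b_\ell$ such that, for all $\ell$ up to the largest rank in use,
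$$B(\ell)\le b_\ell\ \text{ for every job},\qquad\sum_{r<\ell}b_r\le b_\ell .$$
In the stochastic model, write $u_\ell=1-\lambda E[B(\ell)]$.

Let the tagged job arrive at time $t_0$. Consider an imaginary unit-speed server to which every *other* job brings work $B(r)$ on arrival. Let $V_r(t)$ be its workload at time $t$, and let $A_r(t,t']$ be the work it receives during $(t,t']$.

The clock for level $\ell$ runs in stages $r=\ell,\ell-1,\dots$. Set $\sigma_{\ell+1}=t_0$. Stage $r$ ends at $\sigma_r$, the first time $t\ge\sigma_{r+1}$ at which
$$t-\sigma_{r+1}=V_r(\sigma_{r+1})+2mb_r+A_{r-1}(\sigma_{r+1},t]. \tag{3}$$
Define $G(\ell)=\lim_{r\to-\infty}\sigma_r-t_0$.

The first stage is long enough for the tagged job to pass rank $\ell$. However, its length depends on sizes that the scheduler may not have learned when it ends. Each later stage gives the servers time to reveal the sizes used by the stage before.

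**Lemma 1.** *The clocks depend only on the environment and have the following properties.*

*(a) $G(\ell-1)\le G(\ell)<\infty$, and the first inequality is strict if $b_{\ell-1}>0$.*

*(b) Whatever its size, message and seed, the tagged job has received all its service at ranks at most $\ell$ by time $t_0+G(\ell)$.*

*(c) The scheduler knows $G(\ell)$ at time $t_0+G(\ell)$.*

*(d) In the steady state of the stochastic model,*
$$E[G(\ell)]\le\frac{\lambda E[B(\ell)^2]}{2u_\ell u_{\ell-1}}+\frac{4mb_\ell}{u_{\ell-1}} .$$

*Proof.* The definition involves only $t_0$ and the other jobs.

During stage $r$, the right side of (3) minus the left side is at least $V_{r-1}(t)$. Indeed, this holds at the start, both quantities have the same jumps, and both fall at unit rate while positive. Hence $V_{r-1}(\sigma_r)=0$, so the workload term in (3) vanishes in every stage after the first. Summing over stages gives, for $t_0\le t<t_0+G(\ell)$,
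$$t-t_0<V_\ell(t_0)+2m\sum_{r\le\ell}b_r+A_{\ell-1}(t_0,t]. \tag{4}$$

Thus $G(\ell)$ is at most the length of a busy period with initial work $V_\ell(t_0)+4mb_\ell$ and arrivals $A_{\ell-1}$. It is therefore finite. In the stochastic model, this busy period has mean $(E[V_\ell(t_0)]+4mb_\ell)/u_{\ell-1}$. Poisson arrivals see the steady state, so the Pollaczek–Khinchine formula gives $E[V_\ell(t_0)]=\lambda E[B(\ell)^2]/(2u_\ell)$. This proves (d).

For (a), apply (4) at level $\ell-1$. Its right side is at most $V_\ell(t_0)+2mb_\ell+A_{\ell-1}(t_0,t]$. So the first stage of clock $\ell$ lasts at least $G(\ell-1)$. Its second stage lasts at least $2mb_{\ell-1}$.

Parts (b) and (c) follow from a claim about the real system:

> By time $\sigma_r$, every job that arrived by $\sigma_{r+1}$ has received all its service at ranks at most $r$.

Write $\sigma=\sigma_{r+1}$. Call service *relevant* if it is at rank at most $r$ for a job arriving by $\sigma$, or at rank at most $r-1$ for a later job. Relevant service has priority over all other service, and each job needs at most $b_r$ of it. Let $D$ be the amount outstanding at time $\sigma$. We first show that
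$$D\le V_r(\sigma)+mb_r. \tag{5}$$

This is clear if fewer than $m$ jobs have relevant service outstanding at $\sigma$. Otherwise, let $[t',\sigma]$ be the maximal interval on which at least $m$ jobs do. Just before $t'$, at most $(m-1)b_r$ is outstanding. During the interval, relevant service is delivered at rate 1. The tagged job adds at most $b_r$. The work added by other jobs, minus $\sigma-t'$, is at most $V_r(\sigma)$. This gives (5).

Now suppose some job that arrived by $\sigma$ still has relevant service outstanding at $\sigma_r$. During $[\sigma,\sigma_r]$ it is in service for at most $mb_r$ time. At all other times, $m$ jobs ahead of it receive relevant service. The relevant service delivered is therefore at least
$$\sigma_r-\sigma-mb_r=V_r(\sigma)+mb_r+A_{r-1}(\sigma,\sigma_r]\ \ge\ D+A_{r-1}(\sigma,\sigma_r].$$
This is all the relevant service available, a contradiction. The claim follows, and the case $r=\ell$ gives (b).

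For (c), the stages use only arrival times and the amounts $B(r)$, for $r\le\ell$, of jobs that arrived by $\sigma_{r+1}$. By the claim, every such amount has been delivered in full, and hence observed, by time $t_0+G(\ell)$. Any input that looks the same to the scheduler until then has, by induction on the stages, the same $\sigma_r$ and the same $G(\ell)$. Concretely, the scheduler evaluates (3) using the service delivered so far, and accepts the result once every amount used is final. ∎

### 5.2 Benchmarks

Define
$$v(x)=\varepsilon+\lambda E[S;\,S>x],\qquad J(x)=\frac{E[\min(S,x)^2]}{2v(x)} .$$
The function $J$ is nondecreasing. We use the following form of the SRPT formula:
$$E[T^{\mathrm{SRPT}}]=\int_0^\infty\frac{J(x)}{x^2}\,dx. \tag{6}$$
This is the work-integral form used in [8]. Integrating by parts turns it into the Schrage–Miller formula [17],
$$E\Big[\frac{\lambda J(S)}{v(S-)}\Big]+\int_0^\infty\frac{P(S>x)}{v(x)}\,dx .$$
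Keeping only the contribution of $S\le x$ in (6) gives
$$E[T^{\mathrm{SRPT}}]\ge E\Big[\frac S{2v(S)}\Big]\ge\frac1{2\lambda}\int_0^\rho\frac{dy}{\varepsilon+y}=\frac\Lambda2. \tag{7}$$

Our lower bounds use one standard fact. Select a class of jobs by their sizes and beliefs. For a job in the class, let $Q$ be its size and $I$ the time integral of its remaining size. For other jobs, set $Q=I=0$. By the generalized Little's law [18], the mean outstanding work of the class is $\lambda E[I]$. This work is never less than it would be on a unit-speed server dedicated to the class. By the Pollaczek–Khinchine formula, every policy therefore satisfies
$$E[I]\ge\frac{E[Q^2]}{2(1-\lambda E[Q])}. \tag{8}$$

### 5.3 QuantileTrust

Under QuantileTrust, a job that declares $R$ has
$$B(\ell)=\min(S,2^\ell Z)\,\mathbf 1\{R\le2^\ell Z\}.$$
Lemma 1 thus applies with $b_\ell=2^{\ell+1}$. The job's final rank is $K=c(\max(R,S))$, and
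$$u_\ell=\varepsilon+\lambda E[S-B(\ell)]\ge\varepsilon+\lambda E[(S-2^{\ell+1})^+]. \tag{9}$$
Given the belief, $S\ge R$ has probability at least $1/\theta$. Hence for every $x$,
$$P(R>x)\le\theta P(R>x,\,S>x),\qquad P(\max(R,S)>x)\le\theta P(S>x). \tag{10}$$

The next lemma says that the jobs reaching a rank bring enough work with them to leave slack for the ranks ahead.

**Lemma 2.** *With $\Gamma$ as in Theorem 2, for every $\ell$,*
$$\lambda2^\ell P(K\ge\ell)\le4\theta\Gamma\,u_{\ell-1}.$$

*Proof.* Let $x=2^{\ell-1}$, $X=xZ$ and $Y=S-B(\ell-1)$. Then $u_{\ell-1}=\varepsilon+\lambda E[Y]$, and $K\ge\ell$ exactly when $\max(R,S)>X$.

We have $Y\ge x$ on each of the disjoint events $\{R>X,\,S>X\}$ and $\{R\le X,\,S>2X\}$. The seed is independent of $(R,S)$, so (10) and Definition 3 give
$$E[Y]\ge\frac x\theta P(R>X\text{ or }S>2X)\ge\frac{px}\theta P(K\ge\ell).$$
This proves the lemma for $\Gamma=1/p$. It also shows that $\lambda xP(R>X)\le\theta u_{\ell-1}$.

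Now suppose $L\ge L^*$. For $y\in(1,2]$ we have $P(Z<y)=e^{-L(2-y)}$. Integrating gives $P(Z<y)=L\,E[(y-Z)^+]+e^{-L}$. It follows that for all $y>0$,
$$P(Z<y)\le L\,E[(y-Z)^+]+e^{-L}\mathbf 1\{y>1\}.$$
Apply this with $y=S/x$. Since $(S-X)^+\le Y$ and $\lambda xP(S>x)\le\rho$,
$$\lambda xP(S>X)\le L\lambda E[Y]+\varepsilon\le Lu_{\ell-1}.$$
Therefore $\lambda xP(K\ge\ell)\le(\theta+L)u_{\ell-1}\le2\theta Lu_{\ell-1}$. ∎

## 6 Proofs of results

### 6.1 Proof of Theorem 1

Let $\ell=\max\{c(k),c(s)\}$. By Lemma 1, at time $t_0+G(\ell)$ the job has finished and the scheduler knows every term of (1). Since $\theta\ge1$, we have $T(k,s)\ge G(\ell)$. So the release rule can be carried out online.

Fix the environment and the seed. The function $g(x)=G(c(x))$ is nondecreasing and does not depend on the job's declaration or size. Take $k<k'$ and let $\Delta=g(k')-g(k)\ge0$. Then
$$T(k',s)-T(k,s)=\Delta-\theta\Big[(g(s)-g(k))^+-(g(s)-g(k'))^+\Big].$$
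The bracket lies between $\Delta\mathbf 1\{s\ge k'\}$ and $\Delta\mathbf 1\{s>k\}$. Under any belief, therefore,
$$\Delta\big(1-\theta P(S>k)\big)\le E\big[T(k',S)-T(k,S)\big]\le\Delta\big(1-\theta P(S\ge k')\big). \tag{11}$$
If $k$ is a $\tau$-quantile, the left side is nonnegative, so no larger declaration is better. If $k'$ is a $\tau$-quantile, the right side is nonpositive, so no smaller declaration is better.

Now suppose $x$ is not a $\tau$-quantile. There are two cases.

- If $\theta P(S>x)>1$, take $k=x$ and $k'$ slightly larger, so that $\theta P(S\ge k')>1$.
- If $\theta P(S\ge x)<1$, take $k'=x$ and $k$ slightly smaller, so that $\theta P(S>k)<1$.

In both cases (11) shows that $x$ is no better than its neighbor, and is strictly worse when $\Delta>0$. The seed has positive density on $(1,2)$, so $c(k)<c(k')$ with positive probability. On that event $\Delta>0$ by Lemma 1(a). ∎

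### 6.2 Proof of Theorem 2

We may assume $\Gamma<\infty$. By (1), $T\le\theta G(K)$. A job's clocks are independent of its own $K$, so Lemma 1(d) gives
$$E[T]\le\theta\,(\mathrm{Wait}+8m\,\mathrm{Pad}),$$
where
$$\mathrm{Wait}=\sum_\ell P(K=\ell)\frac{\lambda E[B(\ell)^2]}{2u_\ell u_{\ell-1}},\qquad\mathrm{Pad}=\sum_\ell P(K=\ell)\frac{2^\ell}{u_{\ell-1}} .$$

We first bound Wait. By (9), $u_\ell\ge v(2^{\ell+2})/2$. Also $B(\ell)\le\min(S,2^{\ell+2})$. Hence $E[B(\ell)^2]/(2u_\ell)\le2J(2^{\ell+2})$, and Lemma 2 gives
$$\mathrm{Wait}\le8\theta\Gamma\sum_\ell2^{-\ell}J(2^{\ell+2})=32\theta\Gamma\sum_\ell2^{-\ell}J(2^\ell)\le64\theta\Gamma\,E[T^{\mathrm{SRPT}}].$$
The last step holds because the interval $[2^\ell,2^{\ell+1}]$ contributes at least $2^{-\ell-1}J(2^\ell)$ to (6).

Next we bound Pad. Define
$$a_\ell=\lambda E[2^K;\,K\ge\ell]\le\sum_{r\ge\ell}\lambda2^rP(K\ge r).$$
Since $u_r$ is nonincreasing in $r$, Lemma 2 bounds each of the first two terms by $4\theta\Gamma u_{\ell-1}$. For the other terms, (10) gives
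$$2^rP(K\ge r)\le\theta2^rP(S>2^{r-1})\le4\theta\int_{2^{r-2}}^{2^{r-1}}P(S>x)\,dx .$$
So the terms with $r\ge\ell+2$ total at most $4\theta\lambda E[(S-2^\ell)^+]$, which is at most $4\theta u_{\ell-1}$ by (9).

With $\kappa=12\theta\Gamma$, we conclude that $a_\ell\le\kappa u_{\ell-1}$. Since $u_{\ell-1}\ge\varepsilon$ as well, $u_{\ell-1}\ge(\varepsilon+a_\ell/\kappa)/2$. Moreover, $2^K\le2\max(R,S)$, so (10) gives $a_\ell\le2\theta\rho\le\kappa\rho$ for every $\ell$. Therefore
$$\lambda\,\mathrm{Pad}=\sum_\ell\frac{a_\ell-a_{\ell+1}}{u_{\ell-1}}\le2\int_0^{\kappa\rho}\frac{da}{\varepsilon+a/\kappa}=2\kappa\ln\frac1\varepsilon .$$
Thus $8m\,\mathrm{Pad}\le192\,\theta\Gamma m\Lambda$, which proves the first bound. The single-server bound follows from (7). ∎

### 6.3 Proof of Theorem 3

Let $S$ be exponential with mean 1, and let $\lambda=\rho$. With probability $q$, independently of $S$, a user knows her size. Otherwise she knows nothing about it. By Section 3.1, the foresight is at least $q$.

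The scheduler would like to keep its backlog in the large jobs of informed users. We show that it cannot, because those users can pose as uninformed.

Fix a Bayesian equilibrium. Let $U(s)$ be the expected response time of a job of size $s$ whose user behaves as if uninformed, and let $\bar U=E[U(S)]$. Then $E[T]\ge(1-q)\bar U\ge\bar U/2$.

We apply (8) to the class containing all uninformed jobs and all informed jobs of size at most $y=2L^*$. For this class, $E[Q^2]\ge2(1-q)\ge1$. Since $L^*\ge1$, we have $(1+y)e^{-y}\le3\varepsilon/e^2$, and so
$$1-\lambda E[Q]=\varepsilon+\lambda q(1+y)e^{-y}\le2\varepsilon .$$
Hence $E[I]\ge1/(4\varepsilon)$.

Now we bound $E[I]$ from above. Let $\phi(a)$ be the expected time an uninformed job takes to reach age $a$. It is the same for all sizes $s\ge a$, because the scheduler cannot tell them apart before that age. In particular, $\phi(a)\le U(a)$. An uninformed job's mean value of $I$ is thus
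$$E\int_0^S\phi(a)\,da=\int_0^\infty e^{-a}\phi(a)\,da\le\bar U .$$
In equilibrium, an informed job of size $s$ has expected response time at most $U(s)$. If $s\le y$, its mean value of $I$ is at most $yU(s)$. Altogether $E[I]\le(1+qy)\bar U$, and so
$$E[T]\ge\frac1{8\varepsilon(1+2qL^*)} .$$

It remains to bound SRPT, whose order of growth here is known [19]. We have $v(x)\ge\max\{\varepsilon,e^{-x}\}$ and $E[\min(S,x)^2]\le\min\{x^2,2\}$. Splitting (6) at $L^*/2$ gives
$$E[T^{\mathrm{SRPT}}]\le\frac{e^{L^*/2}}2+\frac2{\varepsilon L^*}\le\frac3{\varepsilon L^*},$$
where we used $e^{L^*/2}=(e/\varepsilon)e^{-L^*/2}\le2/(\varepsilon L^*)$. The ratio is therefore at least
$$\frac{L^*}{24(1+2qL^*)}\ge\frac{\min\{1/q,L^*\}}{72}.\qquad∎$$

### 6.4 Proof of Theorem 4

*Lower bound.* Fix a Bayesian equilibrium with $E[T]<\infty$, and consider a job whose user behaves as if her internal estimate were $k$. Let $y_{\ell k}$ be the expected time it spends with age in $[z_{\ell-1},z_\ell)$, given that its size is at least $z_\ell$. This is the same for all such sizes, since the scheduler cannot yet distinguish them. Let $h_{ik}$ be the expected time it is held if its size is $z_i$.

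Then $U_{ik}$ is its expected response time. The objective of (2) equals $E[T]$, and the equilibrium conditions imply the inequalities in (2). An infinite entry must have weight zero in the objective and in $w(y)$. Replacing all such entries by a large enough constant preserves the inequalities.

A job of size $z_i$ with age at least $z_{\ell-1}$ has remaining size at most $z_i-z_{\ell-1}$. Applying (8) to the class of all jobs gives
$$w(y)\ge E[I]\ge\frac{E[S^2]}{2\varepsilon}.$$
Dividing $(y,h)$ by $w(y)$ gives a feasible point of (2). Hence $E[T]\ge\gamma(M)\,w(y)$, as required.

*The policy.* We turn expected delays into probabilities of one common delay, which makes incentives independent of how long that delay is. Take an optimal solution of (2) and scale it so that every $U_{ik}\le1$. Let $w=w(y)>0$ after scaling, so that $\sum_{i,j}M_{ij}U_{ij}=\gamma(M)w$.

LotteryTrust gives each job a uniform seed $\xi\in(0,1)$. A job that declares $k$ has rank 1 until the first age $z_{\ell-1}$ for which $\xi\le\sum_{r\le\ell}y_{rk}$, and rank 2 from then on. Lemma 1 applies with $b_1=b_2=z_n$ and $b_r=0$ for $r\le0$. A job of size $z_i$ is released with response time
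$$T=\begin{cases}G(2)&\text{if }\xi\le U_{ik},\\ G(1)&\text{otherwise.}\end{cases}$$
If $\xi>U_{ik}$, the job receives all its service at rank 1, so it finishes and reveals its size before the first clock rings. Every job finishes before the second clock rings. The rule can therefore be carried out online.

*Incentives.* In a fixed environment, averaging over $\xi$ gives response time
$$G(1)+U_{ik}\,\big(G(2)-G(1)\big).$$
Since $G(2)\ge G(1)$, the inequalities in (2) show that honesty is dominant.

*Performance.* Under honesty, a job's mean service at rank 2 is exactly $w$. So $w\le E[S]$, and
$$u_0=1,\qquad u_1=\varepsilon+\lambda w\ge\max\{\lambda w,\ w/E[S]\},\qquad u_2=\varepsilon .$$
Lemma 1(d) now gives
$$E[G(1)]\le\frac{E[S^2]}{2w}+4mz_n,\qquad E[G(2)]\le\frac{E[S^2]}{2\varepsilon w}+\frac{4mz_nE[S]}w .$$
A job waits for the second clock with probability $\gamma(M)w$, independently of its clocks. Using $\gamma(M)E[S]\le1$,
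$$E[T]\le E[G(1)]+\gamma(M)w\,E[G(2)]\le\frac{\gamma(M)E[S^2]}{2\varepsilon}+\frac{E[S^2]}{2w}+8mz_n .$$
Neither (2) nor $w$ depends on $\lambda$ or $m$, so we may take $C=E[S^2]/(2w)$. ∎

### 6.5 Proof of Theorem 5

Suppose the runs under $k$ and $k'$ differ for some finite environment and tagged size. Let $t$ be the time at which they separate. Since the policy is plain, exactly one run serves the tagged job just after $t$. By symmetry, say it is the run under $k$, while the run under $k'$ serves another job $\nu$.

Let $a$ be the tagged job's age at $t$. Choose $\delta>0$ so that neither run has an arrival, finish or switch in $(t,t+\delta]$.

Form a new environment by deleting all arrivals after $t$ and changing sizes as follows. Job $\nu$ has remaining size $\delta$ at time $t$. The other unfinished untagged jobs have positive remaining sizes totaling at most $\eta$, for a small $\eta>0$. These changes are invisible up to time $t$. Now let $s$ be the tagged job's size.

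- If $s\le a$, the job finishes by $t$, at the same time in both runs.
- If $s>a$, then under $k'$ it waits for $\nu$ and finishes no earlier than $t+\delta+s-a$. Under $k$ it finishes no later than $t+\delta+\eta+s-a$, because the server does not idle.
- If moreover $s<a+\delta$, then under $k$ it finishes at $t+s-a$.

Hence, for every $s$,
$$T(k,s)-T(k',s)\le\eta-\delta\,\mathbf 1\{a<s<a+\delta\}.$$
The belief for which $k'$ is dominant gives positive probability to $(a,a+\delta)$. For small enough $\eta$, a user with that belief strictly prefers $k$, a contradiction. ∎

## 7 Conclusion

Holding finished jobs lets a scheduler elicit uncertain size estimates in dominant strategies. With Poisson arrivals, correct beliefs and a fixed number of servers, one policy that knows only the load attains the best worst-case approximation ratio in terms of foresight and load, up to a constant. For a known finite instance, dominant strategies attain the best Bayesian performance to first order in heavy traffic.

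Several questions remain. Our constants are large, and QuantileTrust need not beat a well-chosen blind policy on every instance. Theorem 5 does not cover policies that idle instead of holding, or that are truthful only in expectation over their coins. Finally, the additive term in Theorem 4 depends on the instance. We do not know whether dominant-strategy policies are within a universal constant factor of Bayesian ones on every instance and at every load.
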